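# Exact Regret Bounds and Divergence Monitoring for Dynamic Model Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far dynamic model synchronization can deviate from periodic model averaging. Kamp, Boley, Keren, Schuster, and Sharfman bounded the average squared regret between the two by $\Delta/(b\gamma^2)$, where $\Delta$ is the variance threshold, $b$ the batch size, and $\gamma$ a constant that vanishes with the step size $\tau$. We multiply this bound by a factor of at most $\min\{b\tau^2,\tau\}$ and show that the resulting constant is exact for all $\tau$ and $b$. For independently sampled data we obtain a further gain of up to the input dimension, with a constant that is exact up to a factor $1+O(1/k)$ for $k$ learners. The upper bounds hold under arbitrary concept drift and extend to gradient descent on any smooth convex loss. They imply that dynamic synchronization tracks continuous averaging with a minimax optimal number of messages, up to constants. Finally, we give a protocol that controls the model variance in Kullback–Leibler divergence through local conditions, a task that the original work left open.

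## 1 Introduction

We study systems of online learners that serve predictions on separate data streams and share what they learn by averaging their models. Averaging costs communication, so one would like to skip it whenever this hardly changes the predictions. The dynamic protocol of Kamp et al. [2014a] skips it as long as the variance of the local models is at most $\Delta$. Its main guarantee (their Thm. 5) is that the losses differ from those of averaging every $b$ rounds by at most $\Delta/(b\gamma^2)$ in mean square. Here $\gamma$ bounds the ratio of update length to loss from below, so it is proportional to the learning rate. With the usual rate $T^{-1/2}$ for $T$ rounds, the guarantee on the *average* regret is of order $T\Delta/b$.

Later work added a communication bound [Kamp et al., 2014b], kernels [Kamp et al., 2016], neural networks [Kamp et al., 2018], and better estimates of the Euclidean variance [Theologitis et al., 2025]. To our knowledge, the factor $\gamma^{-2}$ has not been improved and no lower bound is known. Analyses of local stochastic gradient descent also account for the model variance [Stich, 2019, Khaled et al., 2020, Woodworth et al., 2020], recently for drifting distributions as well [Sahu et al., 2026]. However, they compare the expected loss with that of one fixed model. They do not bound the round-by-round difference between two protocols, which is what allows guarantees to be transferred under arbitrary drift.

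In this paper, we find the exact worst-case regret of dynamic over static averaging (Sec. 3.1). For gradient descent on unit-norm inputs, the bound $T\Delta/b$ above becomes $\Delta$. For independent samples (Sec. 3.2) it drops to $(1+1/k)\Delta/n$ when the inputs are isotropic in $\mathbb R^n$. We then turn to a problem from the conclusion of Kamp et al. [2014a], namely to measure and monitor the variance in a divergence such as KL. We solve it for gradient descent on smooth convex losses, with averaging in every round as the benchmark (Sec. 3.3). Matching lower bounds for regret and communication follow in Sec. 4.

The proofs build on several known ideas. Coupling two runs through a non-expansive update appears in Zinkevich et al. [2010] and Kamp et al. [2014a]. Tracking the mean model is the perturbed iterate method [Mania et al., 2017, Stich, 2019]. Bounding error energy by disturbance energy follows the spirit of Hassibi et al. [1996]. Local conditions around a shared reference vector come from geometric monitoring [Sharfman et al., 2007].

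## 2 Preliminaries

This section fixes the prediction task, the update rules, and the synchronization operators.

### 2.1 Distributed Online Prediction

There are $k\ge2$ **local learners** whose models $w_{t,l}\in\mathbb R^n$ all start at $0$. In round $t\in[T]$, learner $l$ predicts on an **example** $z_{t,l}=(x_{t,l},y_{t,l})$ with $x_{t,l}\ne0$, suffers the **loss** $f(w_{t,l},z_{t,l})$, and applies an **update rule** $\varphi$. A **synchronization operator** then maps the updated models to the next **configuration** $W_{t+1}\in\mathbb R^{k\times n}$.

The examples are arbitrary unless we refer to the **sampling model**. In that model they are independent and $z_{t,l}\sim\mathcal D_t$, for any fixed sequence of distributions $\mathcal D_1,\mathcal D_2,\dots$. We do not require a constant bias coordinate in the inputs.

We write $\operatorname{avg}$ for $\frac1{kT}\sum_{t=1}^T\sum_{l=1}^k$. The **squared regret** between two sequences of configurations is
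$$R(\mathbf W,\mathbf U)=\operatorname{avg}\,\big(f(w_{t,l},z_{t,l})-f(u_{t,l},z_{t,l})\big)^2 .$$
A configuration $W$ has mean $\overline W$, squared norm $\|W\|^2=\frac1k\sum_l\|w_l\|^2$, and **variance**
$$\delta(W)=\|W\|^2-\|\overline W\|^2=\frac1{k^2}\sum_{l<j}\|w_l-w_j\|^2 .\tag{1}$$
The function $\sqrt\delta$ is a seminorm bounded by $\|\cdot\|$.

### 2.2 Smooth Convex Update Rules

**Definition 1** *A **smooth convex update** with step size $\tau\in(0,1]$ is a rule $\varphi(w,z)=w-\tau\nabla h_z(w)$, where each $h_z$ is convex with a $1$-Lipschitz gradient. It is **score-based** if $h_z(w)$ depends on $w$ only through $\langle w,x\rangle$. It **controls** the loss $f$ with constant $\gamma>0$ if, for all $u,v,z$,*
$$\gamma\,|f(u,z)-f(v,z)|\le\tau\,\|\nabla h_z(u)-\nabla h_z(v)\| .\tag{2}$$

The $f$-proportional convex updates of Kamp et al. [2014a] move $w$ a fraction $\tau_z\in(0,1]$ of the way to its projection on a closed convex set $\Gamma_z$. They are smooth convex updates with $\tau=\sup_z\tau_z$ and $h_z=\frac{\tau_z}{2\tau}\operatorname{dist}(\cdot,\Gamma_z)^2$. In all of their examples the update length equals $\gamma_zf(w,z)$ for some $\gamma_z\ge\gamma$. The reverse triangle inequality then gives (2) with the same $\gamma$.[^1]

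[^1]: Their definition only asks for an update length of at least $\gamma f(w,z)$. The last step of their Lm. 4 applies this inequality to differences, and in that form it implies (2). Some such condition is needed. Take $n=b=\gamma=1$, $k=2$, $\varphi(w,z)=y$, and let $f$ be the indicator of $|w-y|>1$. If the label pairs alternate between $(\sqrt\Delta,-\sqrt\Delta)$ and $(1,1)$, the variance never exceeds $\Delta$. Yet for even $T$, never averaging has squared regret at least $1/4$ over static averaging, however small $\Delta$ is.

We compare models through the **Bregman divergence** and its symmetrization,
$$B_z(u,v)=h_z(u)-h_z(v)-\langle\nabla h_z(v),u-v\rangle,$$
$$J_z(u,v)=B_z(u,v)+B_z(v,u)=\langle\nabla h_z(u)-\nabla h_z(v),u-v\rangle .$$
For convex functions with a $1$-Lipschitz gradient one has [Nesterov, 2003, Thm. 2.1.5]
$$\tfrac12\|\nabla h_z(u)-\nabla h_z(v)\|^2\le B_z(u,v)\le\tfrac12\|u-v\|^2 .\tag{3}$$
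Define the **disagreement** $J(\mathbf W,\mathbf U)=\operatorname{avg}J_{z_{t,l}}(w_{t,l},u_{t,l})$. By (2) and (3), every controlled loss satisfies
$$R(\mathbf W,\mathbf U)\le(\tau/\gamma)^2J(\mathbf W,\mathbf U).\tag{4}$$

Two examples will recur. The **least squares rule** has unit-norm inputs, $h_z(w)=\frac12(\langle w,x\rangle-y)^2$, and $f(w,z)=|\langle w,x\rangle-y|$. It is an $f$-proportional convex update with $\gamma=\tau$, and it coincides with passive aggressive regression without insensitivity zone, regularized if $\tau<1$ [Crammer et al., 2006].

A **log-linear model** predicts $p_w(y\mid x)\propto\exp\langle w,\phi(x,y)\rangle$ over finitely many labels, with features scaled to $\|\phi\|\le1$. The Hessian of $h_z(w)=-\log p_w(y\mid x)$ is the covariance of $\phi$, so gradient descent is a smooth convex update. Moreover,
$$B_z(u,v)=\mathrm{KL}\big(p_v(\cdot\mid x)\,\|\,p_u(\cdot\mid x)\big).$$
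This class includes binary and multiclass logistic regression, which the projection rules do not cover.

### 2.3 Static and Partial Averaging

**Static averaging** with batch size $b$ replaces all models by their mean after every $b$-th round. Kamp et al. [2014a] relax it as follows.

**Definition 2** *A **partial averaging operator** with threshold $\Delta>0$ and batch size $b$ acts only after rounds divisible by $b$. There it returns a configuration with unchanged mean and variance at most $\Delta$.*

The operator may depend on the past. The **Euclidean protocol** (their Alg. 2) implements one by checking the conditions $\|w_l-r\|^2\le\Delta$ every $b$ rounds. The **reference vector** $r$ is the last global average, initially $0$, and messages are sent only when a condition fails.

## 3 Dynamic Synchronization

We first bound the regret of partial averaging, on arbitrary inputs and then in the sampling model. Afterwards we replace the Euclidean variance by a divergence between predictions. Throughout, $\mathbf D$ and $\mathbf S$ are the configuration sequences of a dynamic and a static protocol that run the same smooth convex update on the same examples.

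### 3.1 Partial Averaging

The original analysis charges the full variance $\Delta$ to every batch. We show that only the part of it that the updates consume has to be paid for.

Let batch $i$ consist of rounds $ib+1,\dots,(i+1)b$, for $i=0,\dots,N$ with $N=\lceil T/b\rceil-1$. We complete the last batch with further examples, drawn from $\mathcal D_T$ in the sampling model. The two protocols agree in batch $0$, so we may assume $N\ge1$.

Let $E_i=D_{ib+1}-S_{ib+1}$ be their difference at the start of batch $i$. Let $E_i'$ be their difference after its last update and before synchronization. The static models coincide at the start of a batch, so $\delta(E_i)=\delta(D_{ib+1})\le\Delta$. Finally, let $J_i$ be the mean of $J_{z_{t,l}}(d_{t,l},s_{t,l})$ over all learners and all rounds of batch $i$. These terms are non-negative and $Nb\le T$, hence
$$J(\mathbf D,\mathbf S)\le\bar J:=\frac1N\sum_{i=1}^NJ_i .$$

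**Lemma 3** *It holds that $\;b\tau(2-\tau)\bar J\le\frac1N\sum_{i=1}^N\big(\delta(E_i)-\delta(E'_i)\big)$.*

*Proof.* An update maps the difference $e=d-s$ of two models to $e-\tau g$, where $g=\nabla h_z(d)-\nabla h_z(s)$. By (3) we have $\|g\|^2\le J_z(d,s)=\langle g,e\rangle$, and so
$$\|e-\tau g\|^2\le\|e\|^2-\tau(2-\tau)J_z(d,s).\tag{5}$$
Summing over batch $i$ and using (1) gives
$$b\tau(2-\tau)J_i\le\|E_i\|^2-\|E_i'\|^2=\delta(E_i)-\delta(E_i')+\|\overline{E_i}\|^2-\|\overline{E_i'}\|^2 .$$
Both operators preserve means, so $\overline{E_{i+1}}=\overline{E_i'}$ and $\overline{E_1}=0$. The last two terms therefore telescope to a non-positive number. □

Consuming variance in turn requires disagreement.

**Lemma 4** *Let $\psi(j)=\Delta-(\sqrt\Delta-b\tau\sqrt j)_+^2$. Then $\delta(E_i)-\delta(E_i')\le\psi(J_i)$.*

*Proof.* Let $G_t$ be the configuration of the gradient differences $g$ in round $t$. Then $E_i-E_i'=\tau\sum_tG_t$ and $\sum_t\|G_t\|^2\le bJ_i$, with sums over batch $i$. By Cauchy–Schwarz, $\|E_i-E'_i\|\le c:=b\tau\sqrt{J_i}$. Hence $\sqrt{\delta(E_i')}\ge(\sqrt{\delta(E_i)}-c)_+$. The claim follows because $a\mapsto a^2-(a-c)_+^2$ is non-decreasing for $a\ge0$ and $\delta(E_i)\le\Delta$. □

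Together, the two lemmas bound $\bar J$ in terms of itself. Solving this inequality gives our main result.

**Theorem 5** *Let $\mathbf D$ and $\mathbf S$ result from partial and static averaging with the same batch size $b$, and put*
$$\kappa(\tau,b)=\begin{cases}\dfrac{4}{(2+(b-1)\tau)^2}&\text{if }(b+1)\tau\le2,\\[2ex]\dfrac1{b\tau(2-\tau)}&\text{otherwise.}\end{cases}$$
*Then, on every sequence of examples and for every loss controlled with constant $\gamma$,*
$$J(\mathbf D,\mathbf S)\le\kappa(\tau,b)\,\Delta\qquad\text{and}\qquad R(\mathbf D,\mathbf S)\le\kappa(\tau,b)\,\frac{\tau^2\Delta}{\gamma^2}.$$

*Proof.* For $j\le\Delta/(b\tau)^2$ we have $\psi(j)=2b\tau\sqrt{\Delta j}-b^2\tau^2j$, which is concave and increasing. Beyond that point $\psi$ equals $\Delta$. Thus $\psi$ is concave, and Lm. 3, Lm. 4, and Jensen's inequality yield
$$b\tau(2-\tau)\bar J\le\psi(\bar J)\le\Delta .$$
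This settles the second case. In the first case $b\tau\le2-\tau$, so the same inequality shows $\bar J\le\Delta/(b\tau)^2$. Therefore
$$b\tau(2-\tau)\bar J\le2b\tau\sqrt{\Delta\bar J}-b^2\tau^2\bar J,$$
which gives $(2+(b-1)\tau)\sqrt{\bar J}\le2\sqrt\Delta$. The bound on $R$ follows from (4). □

Since $\kappa(\tau,b)\le\min\{1,1/(b\tau)\}$, the new bound is at most $\min\{b\tau^2,\tau\}$ times $\Delta/(b\gamma^2)$. The ratio $\tau/\gamma$ is unchanged when the learning rate is scaled, so the bound no longer diverges for small rates. For log-linear models, the theorem bounds the average symmetrized KL divergence between the two protocols' predictions by $\Delta$.

Shifting bounds transfer by Minkowski's inequality. For every reference sequence $\mathbf U$,
$$\sqrt{R(\mathbf D,\mathbf U)}\le\sqrt{R(\mathbf S,\mathbf U)}+(\tau/\gamma)\sqrt{\kappa(\tau,b)\Delta}.$$

### 3.2 Independent Samples

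In the sampling model, an example cannot be aimed at the direction in which its learner deviates. This limits how quickly variance is consumed.

Let the update be score-based, write $\hat x=x/\|x\|$, and let $\lambda\in(0,1]$ satisfy
$$\mathbb E_{\mathcal D_t}[\hat x\hat x^\top]\preceq\lambda I\quad\text{for all }t.\tag{6}$$
One can always take $\lambda=1$, and isotropic inputs allow $\lambda=1/n$. Put $q=1-\tau(2-\tau)\lambda$.

**Lemma 6** *In the sampling model, $\mathbb E[\delta(E_i)-\delta(E_i')]\le(1+1/k)(1-q^b)\Delta$.*

*Proof.* Condition on the past at the start of batch $i$. This fixes the dynamic models $d_1,\dots,d_k$ and the common static model $s$. Let $\Phi_l$ be the composition of the $b$ updates at learner $l$. The $\Phi_l$ are independent copies of one random map $\Phi$.

Consider first two models with difference $e$ that receive the same example. Since the update is score-based, their gradient difference is $g=a\langle\hat x,e\rangle\hat x$ for some $a\in[0,1]$. Thus
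$$\|e-\tau g\|^2=\|e\|^2-\tau a(2-\tau a)\langle\hat x,e\rangle^2\ge\|e\|^2-\tau(2-\tau)\langle\hat x,e\rangle^2,$$
and the right side has expectation at least $q\|e\|^2$. For every unit vector $v$, Cauchy–Schwarz and (6) give $\mathbb E\langle g,v\rangle\le\mathbb E|\langle\hat x,e\rangle\langle\hat x,v\rangle|\le\lambda\|e\|$, so $\|\mathbb Eg\|\le\lambda\|e\|$. By (5), $\|e\|$ never increases. Over $b$ rounds we obtain, for all $u,v$,
$$\mathbb E\|\Phi(u)-\Phi(v)\|^2\ge q^b\|u-v\|^2,\qquad\|\mathbb E[\Phi(u)-\Phi(v)]\|\ge(1-b\tau\lambda)_+\|u-v\|.\tag{7}$$

The rows $\Phi_l(d_l)-\Phi_l(s)$ of $E_i'$ are independent. Let $\tilde E$ have the rows $\Phi(d_l)-\Phi(s)$, which have the same marginal laws but share one map. Let $M=\mathbb EE_i'=\mathbb E\tilde E$ and $\nu=\mathbb E\|E_i'-M\|^2=\mathbb E\|\tilde E-M\|^2$. Using (1), with independence for $E'_i$ and Jensen's inequality for the mean of $\tilde E$, we get
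$$\mathbb E\delta(E_i')=\delta(M)+(1-\tfrac1k)\nu,\qquad\mathbb E\delta(\tilde E)\le\delta(M)+\nu .$$
We eliminate $\nu$ and apply (7) to the pairwise form of (1), in which $\Phi(s)$ cancels:
$$\mathbb E\delta(E_i')\ge(1-\tfrac1k)\mathbb E\delta(\tilde E)+\tfrac1k\delta(M)\ge\Big((1-\tfrac1k)q^b+\tfrac1k(1-b\tau\lambda)_+^2\Big)\delta(E_i).$$
For $c=b\tau\lambda$ we have $1-(1-c)_+^2\le2(1-\exp(-c))\le2(1-q^b)$. The claim now follows from $\delta(E_i)\le\Delta$. □

**Theorem 7** *Let $\mathbf D$ and $\mathbf S$ be as in Thm. 5, with a score-based update. Assume the sampling model and (6), and put*
$$\kappa_\lambda(\tau,b)=\frac{1-q^b}{b\tau(2-\tau)}\le\min\Big\{\lambda,\frac1{b\tau}\Big\}.$$
*Then, for every loss controlled with constant $\gamma$,*
$$\mathbb EJ(\mathbf D,\mathbf S)\le(1+\tfrac1k)\,\kappa_\lambda(\tau,b)\,\Delta\qquad\text{and}\qquad\mathbb ER(\mathbf D,\mathbf S)\le(1+\tfrac1k)\,\kappa_\lambda(\tau,b)\,\frac{\tau^2\Delta}{\gamma^2}.$$

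*Proof.* Take expectations in Lm. 3, insert Lm. 6, and apply (4). □

This gives a gain even for unregularized passive aggressive updates, where $\tau=1$ and Thm. 5 equals the original bound. On isotropic inputs, that bound is multiplied by at most $(1+1/k)\,b/n$.

### 3.3 Communication-efficient Protocol

To exploit Thm. 7 when choosing a threshold, one must know $\lambda$. It is more direct to measure the variance by its effect on predictions.

Let $b=1$, so that $\mathbf S$ consists of a single model $s_t$, the one a central mini-batch learner would hold. Define the **divergence from static averaging** and the **predictive variance** by
$$K=\operatorname{avg}B_{z_{t,l}}(s_t,d_{t,l}),\qquad V=\operatorname{avg}B_{z_{t,l}}(\overline{D_t},d_{t,l}).$$
For log-linear models, these are the average KL divergences of the local predictions from those of the central model and of the mean model. The next lemma needs no bound on Euclidean distances.

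**Lemma 8** *Let $\mathbf D$ result from any mean-preserving synchronization operators. On every sequence of examples, $K\le c_\tau V$, where $c_\tau=\min\{4,1/(1-\tau)\}$.*

*Proof.* Let $m_t=\overline{D_t}-s_t$ and $g_{t,l}=\nabla h_{z_{t,l}}(d_{t,l})-\nabla h_{z_{t,l}}(s_t)$. Then $m_1=0$ and $m_{t+1}=m_t-\frac\tau k\sum_lg_{t,l}$, so
$$\|m_{t+1}\|^2\le\|m_t\|^2-\frac{2\tau}k\sum_l\langle g_{t,l},m_t\rangle+\frac{\tau^2}k\sum_l\|g_{t,l}\|^2 .$$
Summing over $t$ gives $\operatorname{avg}\langle g_{t,l},m_t\rangle\le\tau Q$, where $Q=\frac12\operatorname{avg}\|g_{t,l}\|^2$. The three-point identity [Chen and Teboulle, 1993], verified by expanding both sides, states for $z=z_{t,l}$ that
$$\langle g_{t,l},m_t\rangle=B_z(\overline{D_t},s_t)+B_z(s_t,d_{t,l})-B_z(\overline{D_t},d_{t,l}).$$
With $A=\operatorname{avg}B_{z_{t,l}}(\overline{D_t},s_t)$ we obtain $A+K\le V+\tau Q$.

By (3), $Q\le K$. Hence $A+(1-\tau)K\le V$, which gives the factor $1/(1-\tau)$ and also $A\le V$. By (3) and Minkowski's inequality, $\sqrt Q\le\sqrt A+\sqrt V$. Therefore
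$$K\le V-A+(\sqrt A+\sqrt V)^2=2V+2\sqrt{AV}\le4V .\qquad\square$$

It remains to control $V$ although no learner knows $\overline{D_t}$. The obvious local condition, a small divergence between $w_l$ and $r$, does not suffice. For $h(w)=\frac12(w)_+^2$, $r=0$, and the two models $1$ and $-c$ with $c\ge1$, all divergences to and from $r$ are at most $1/2$. Yet $B(\overline W,1)=c/2$ is unbounded. The remedy is to compare each model with its **mirror image** $2r-w_l$.

**Lemma 9** *For every example $z$, configuration $W$, and vector $r$,*
$$\frac1k\sum_lB_z(\overline W,w_l)\le\frac1k\sum_l\langle\nabla h_z(w_l),w_l-\overline W\rangle\le\frac1k\sum_lB_z(2r-w_l,w_l).$$

*Proof.* The middle term exceeds the left one by $\frac1k\sum_lh_z(w_l)-h_z(\overline W)\ge0$. For the second inequality, $B_z(2r-\overline W,w_l)\ge0$ can be rewritten as
$$\langle\nabla h_z(w_l),w_l-\overline W\rangle\le h_z(2r-\overline W)-h_z(w_l)-\langle\nabla h_z(w_l),2r-2w_l\rangle .$$
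Average over $l$ and use $h_z(2r-\overline W)\le\frac1k\sum_lh_z(2r-w_l)$. □

Each learner can evaluate its own term on the right, using its own example. Alg. 1 accumulates these terms in an **account** $a_l$ that is allowed to grow by $\Delta$ per round. The Euclidean term in its test only reserves room for the next charge.

**Algorithm 1** Divergence Monitoring Protocol

> **Initialization:**
> - $w_l\leftarrow0$ and $a_l\leftarrow0$ for all $l$, and $r\leftarrow0$
>
> **Round $t$ at node $l$:**
> - predict on $x_{t,l}$ with $w_l$, then observe $y_{t,l}$
> - $a_l\leftarrow a_l+B_{z_{t,l}}(2r-w_l,w_l)$
> - $w_l\leftarrow\varphi(w_l,z_{t,l})$
> - **if** $a_l+2\|w_l-r\|^2>(t+1)\Delta$ **then** report a violation
>
> **At coordinator on violation:**
> - collect all models, and set $r$ and all $w_l$ to their mean

**Theorem 10** *In the sampling model, Alg. 1 satisfies $\mathbb EV\le\Delta$ and $\mathbb EK\le c_\tau\Delta$. For every controlled loss, $\mathbb ER(\mathbf D,\mathbf S)\le2c_\tau\tau^2\Delta/\gamma^2$. On every input, the number of synchronizations is at most*
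$$\sqrt{2/\Delta}\;\sum_{t=1}^T\max_l\|\varphi(d_{t,l},z_{t,l})-d_{t,l}\| .$$

*Proof.* We claim that $a_l+2\|w_l-r\|^2\le t\Delta$ at the start of round $t$. This is clear for $t=1$. By (3), the charge in round $t$ is at most $2\|w_l-r\|^2$, so afterwards $a_l\le t\Delta$. If no violation is reported, the claim for $t+1$ is the tested condition. Otherwise all models are set to $r$, and it holds as well. In particular, all final accounts are at most $T\Delta$.

Given the past, $D_t$ and $r$ are fixed and every $z_{t,l}$ has law $\mathcal D_t$. Integrating Lm. 9 over $z\sim\mathcal D_t$ shows that the expectation of $\frac1k\sum_lB_{z_{t,l}}(\overline{D_t},d_{t,l})$ is at most the expected mean charge of round $t$. Summing over $t$ gives $\mathbb EV\le\Delta$, and Lm. 8 bounds $\mathbb EK$. By (2) and (3), $R\le2(\tau/\gamma)^2K$.

Since $a_l\le t\Delta$ at the test, a violation implies $\|w_l-r\|>\sqrt{\Delta/2}$. Some learner has thus travelled that far since the previous synchronization, which proves the last claim. □

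The last step is the counting argument of Kamp et al. [2014b] for the Euclidean protocol. The actual communication can be far smaller, for instance with rare features. Take the least squares rule with $\tau=1$ and $0<8p<\Delta<1$. With probability $p$, let $x=(0,1)$ and let $y=\pm1$ be uniform. Otherwise let $x=(1,0)$ and $y=0$.

In this example only rare examples are charged, at most $8$ each, and $2\|w_l-r\|^2\le8$. By the strong law of large numbers, Alg. 1 almost surely synchronizes only finitely often. In contrast, one of the points $(0,\pm1)$ always has distance at least $1$ from $r$. The Euclidean protocol with any threshold below $1$ therefore sends at least $pT/2$ messages in expectation.

We remark that Alg. 1 also keeps the optimal stationary regret rate of Dekel et al. [2012]. Suppose that $F=\mathbb Eh_z$ has a minimizer $u$ and that the gradients $\nabla h_z(w)$ have variance at most $\sigma^2$. Expand $\mathbb E\|\overline{D_{t+1}}-u\|^2$ as usual, using $\|\nabla F(w)\|^2\le2(F(w)-F(u))$ and
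$$\langle\nabla F(d_{t,l}),\overline{D_t}-u\rangle\ge F(d_{t,l})-F(u)-\langle\nabla F(d_{t,l}),d_{t,l}-\overline{D_t}\rangle .$$
By Lm. 9 and the bound on the accounts, the last inner product has expected average at most $\Delta$. Summing over $t$ gives
$$(1-\tau)\,\mathbb E\operatorname{avg}\big(F(d_{t,l})-F(u)\big)\le\frac{\|u\|^2}{2\tau T}+\frac{\tau\sigma^2}{2k}+\Delta .$$
For $T\ge4k$, $\tau=\sqrt{k/T}$, and $\Delta=1/\sqrt{kT}$, the cumulative regret is $O(\sqrt{kT})$.

## 4 Worst-case Evaluation

We now show that Thm. 5 and Thm. 7 are tight, as is the communication bound that follows from Thm. 5. All constructions use the least squares rule. They therefore lie within the original class of update rules, and $\tau/\gamma=1$.

### 4.1 Adversarial Data

The constant of Thm. 5 is attained by the Euclidean protocol itself.

**Theorem 11** *Let $k=n=2$. For all $\tau\in(0,1]$, $b\in\mathbb N$, $\Delta,\epsilon>0$, and all sufficiently large $T$, there are examples on which the Euclidean protocol has $R(\mathbf D,\mathbf S)\ge(1-\epsilon)\kappa(\tau,b)\Delta$.*

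*Proof.* By scaling the labels we may assume $\Delta=1$. Learner 2 always receives the example of learner 1 with the second input coordinate negated, so their models remain mirror images.

In batch $0$, learner 1 sees $x=(0,1)$, with label $1/\tau$ in round $b$ and label $0$ before. Afterwards $d_1=(0,1)$, $d_2=(0,-1)$, and the static models are $0$. From then on we use $y=\langle d_1,x\rangle$. The dynamic models never move again, and no local condition is ever violated.

Write $e=d_1-s_1=(m,\xi)$. Static averaging keeps $m$ and resets $\xi$ to $1$. Every $g$ on the circle $\|g\|^2=\langle g,e\rangle$ equals $\langle x,e\rangle x$ for some unit vector $x$. With this input, the squared loss difference is $\|g\|^2$ at both learners, $e$ becomes $e-\tau g$, and $\|e\|^2$ drops by exactly $\tau(2-\tau)\|g\|^2$. If $\xi_i$ is the value of $\xi$ at the end of batch $i$, before averaging, it follows that
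$$\tau(2-\tau)\,T\,R(\mathbf D,\mathbf S)=\sum_{i\ge1}(1-\xi_i^2)-m_{\rm final}^2 .\tag{8}$$

Fix $0<\alpha<\alpha^*:=2/(2+(b-1)\tau)$. In each round of a *working batch* we choose $g=(\rho,\alpha)$, where $\rho$ is the root of smaller modulus of
$$\rho^2-m\rho+\alpha(\alpha-\xi)=0 .$$
Throughout such a batch $|\xi|\le1+b\tau\alpha$. So, for a large initial $m$, the $b$ successive roots exist and are $O(1/m)$. The batch ends with $\xi_i=1-b\tau\alpha$, and it changes $m^2$ by
$$1-(1-b\tau\alpha)^2-b\tau(2-\tau)\alpha^2-O(m^{-2})=2b\tau\alpha\,(1-\alpha/\alpha^*)-O(m^{-2}).$$
This is positive once $m\ge m_0$, for some $m_0=m_0(\alpha,\tau,b)$. From then on, working batches can be repeated indefinitely.

To reach $m_0$ from $m=0$, use batches with $g=\frac12(m-\sqrt{m^2+1},\,1)$ in the first round and $g=0$ in the others. Each increases $m$ by $\frac\tau2(\sqrt{m^2+1}-m)$, so a number of batches independent of $T$ suffices. Continue with working batches, and use $x=(1,0)$ in the last $\lceil\sqrt T\rceil$ batches. These last rounds leave $\xi=1$ and multiply $m$ by $1-\tau$ each. Every batch adds at most $1$ to $m^2$, so $m_{\rm final}^2\to0$ as $T\to\infty$.

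By (8), $R(\mathbf D,\mathbf S)$ tends to
$$\frac{1-(1-b\tau\alpha)^2}{b\tau(2-\tau)} .$$
As $\alpha$ increases to $\min\{\alpha^*,1/(b\tau)\}$, this tends to $\kappa(\tau,b)$. □

### 4.2 Stationary Data with Noise

The previous input treats the two learners differently. In the sampling model, the constant of Thm. 7 is attained up to a factor $1+O(1/k)$, even without drift.

**Theorem 12** *For all $k\ge2$, $n$, $\tau$, $b$, and $\Delta$, there are a stationary distribution satisfying (6) with $\lambda=1/n$ and a partial averaging operator such that*
$$\mathbb ER(\mathbf D,\mathbf S)\ge(1-2^{1-k})(1-2b/T)\,\kappa_\lambda(\tau,b)\,\Delta .$$

*Proof.* Let $x$ be a uniformly random standard basis vector. Independently, let $y=\pm y_0$ be uniform, where $y_0=k\sqrt\Delta/\tau$. If the variance exceeds $\Delta$, the operator shrinks all models toward their mean by a common factor until it equals $\Delta$. Otherwise it does nothing.

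All models stay in $[-y_0,y_0]^n$, so both residuals on an example have the same sign. With $e=d-s$, the squared loss difference is therefore $\langle x,e\rangle^2$, whose expectation is $\lambda\|e\|^2$. An update multiplies $\mathbb E\|e\|^2$ by exactly $q$. The expected mean squared loss difference in a complete batch $i\ge1$ is thus
$$\frac\lambda b\sum_{j=0}^{b-1}q^j\;\mathbb E\|E_i\|^2\ge\kappa_\lambda(\tau,b)\,\mathbb E\delta(E_i).$$

It remains to show that $\delta(E_i)=\Delta$ with probability at least $1-2^{1-k}$. Condition on everything up to round $ib$ except the $k$ label signs of that round. Take two sign vectors that are neither equal nor opposite. The difference of the resulting dynamic configurations, before synchronization, has a zero row and a row of norm $2\tau y_0$. By (1), its seminorm $\sqrt\delta$ is at least $2\tau y_0/k=2\sqrt\Delta$. The two configurations therefore cannot both have variance below $\Delta$. Hence at most two of the $2^k$ sign vectors lead to a variance below $\Delta$.

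There are at least $T/b-2$ complete batches with $i\ge1$, which gives the claim. □

### 4.3 Communication

Finally, we ask how many messages are needed to stay within squared regret $\epsilon$ of static averaging with $b=1$. Suppose that all gradients encountered have norm at most $G$, and that the Euclidean protocol answers every violation with a full synchronization. Thm. 5 permits the threshold $\Delta=\epsilon\gamma^2/\tau^2$. The counting argument from Thm. 10 then gives $O(kT\min\{1,\tau G/\sqrt\Delta\})$ messages.

For the least squares rule with $n=1$, $x=1$, and labels in $[-1,1]$, we have $G=2$, and the bound is
$$O\big(kT\min\{1,\tau/\sqrt\epsilon\}\big).$$
For $\tau=T^{-1/2}$ this is $O(k\sqrt{T/\epsilon})$. The original guarantee would require $\Delta=\epsilon\tau^2$, for which the same count gives only the trivial $O(kT)$. The new bound is optimal up to a constant among all protocols, whatever they compute or transmit.

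**Theorem 13** *In this one-dimensional setting, let $0<\epsilon\le1/1600$ and $T\ge H:=\max\{2,\lceil40\sqrt\epsilon/\tau\rceil\}$. Suppose a randomized protocol has $\mathbb ER(\mathbf D,\mathbf S)\le\epsilon$ on all label sequences. Then, on some sequence, it sends at least $kT/(24H)$ point-to-point messages in expectation.*

*Proof.* Split time into epochs of $H$ rounds. Call $\lfloor k/2\rfloor$ of the learners *probes* and always give them the label $1$. All other learners receive a common uniform sign, drawn afresh for each epoch. The static loss at a probe is $1-s_t$. After $j<H$ rounds of an epoch, its values under the two possible signs differ by
$$\frac{2\lceil k/2\rceil}k\big(1-(1-\tau)^j\big)\ge\frac{j\tau}2,$$
where we used $(H-1)\tau\le1$.

There are $P\ge kT/(6H)$ pairs of a probe and a complete epoch. For such a pair, fix the random bits of the protocol and all earlier signs. Call the pair *active* if the probe receives a message during the epoch under at least one of the two signs. An active pair accounts for at least $1/2$ message in expectation.

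In an inactive pair, the probe has the same view, and hence the same losses, under both signs. Its expected squared loss differences over the epoch then sum to at least
$$\sum_{j<H}\Big(\frac{j\tau}4\Big)^2\ge\frac{\tau^2H^3}{128}.$$
Let $\pi$ be the expected fraction of active pairs. Then
$$kT\epsilon\ge(1-\pi)P\,\frac{\tau^2H^3}{128}\ge(1-\pi)\,kT\,\frac{\tau^2H^2}{768}\ge2(1-\pi)\,kT\epsilon .$$
So $\pi\ge1/2$, and the expected number of messages is at least $P/4\ge kT/(24H)$. Some fixed sign sequence attains at least this average. □

## 5 Conclusion

We determined the worst-case squared regret of partial over static averaging, exactly for arbitrary inputs and up to a factor $1+O(1/k)$ for independent samples. It stays bounded as the learning rate vanishes, and on independent samples it shrinks with the largest eigenvalue of the normalized inputs' second moment. As a result, the variance threshold can be chosen large enough to make communication minimax optimal. We also showed that a Bregman variance, in particular the KL variance of log-linear models, can take the place of the Euclidean one and can be monitored locally.

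Several questions remain. The guarantee for Alg. 1 holds in expectation, needs a common distribution at all nodes, and refers to batch size one. Its constant $c_\tau$ may not be the best possible. Moreover, all of our proofs rely on Euclidean gradient steps on convex functions, so they do not cover multiplicative updates or non-convex models.
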